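# Stair: Top-k Similarity Search in Nearly Linear Time for Paths of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The path similarity of two vertices is the probability that a random walk of $T$ steps visits both. Searching with sampled paths costs at least $T$ per query, so ranking the neighbors of all $n$ vertices takes quadratic time for long walks. We reduce the dependence on $T$ to polylogarithmic.

The starting point is a structure theorem. The states of *every* finite Markov chain can be ordered so that each row of its matrix of hitting probabilities is within $\varepsilon$ of a step function with $O(\varepsilon^{-3}\log^6 n)$ steps. Some chains need $\Omega(\log n)$ steps.

We then build, in nearly linear time, an index that answers top-$k$ path similarity queries in time nearly linear in $k$. On undirected weighted networks, its error is $\varepsilon$ times the self-similarity of the query. On directed networks the same holds up to a factor $1-\varepsilon$ in the path length. Under the Strong Exponential Time Hypothesis (SETH), relative error would require essentially quadratic time.

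**Keywords:** Similarity search; Hitting probability; Markov chain; Martingale

## 1 Introduction

Random walks give two kinds of vertex similarity. Measures of the first kind, such as personalized PageRank, ask where a walk ends. Their rows are probability vectors, so at most $1/\varepsilon$ entries of a row exceed $\varepsilon$. Measures of the second kind ask which vertices a walk visits. They include hitting probabilities and the *path similarity* $S_T(u,v)$ of Zhang et al. [1]. Their rows can be dense, because a long walk may visit every vertex with constant probability.

The Panther algorithm of [1] estimates all path similarities to additive error $\varepsilon$ from $O(\varepsilon^{-2}\log T)$ sampled paths. Two difficulties remain.

The first is the scale of the error. We have $S_T(u,v)\le S_T(u,u)$, and the average of $S_T(u,u)$ is at most $(T+1)/n$. The natural error for a query $u$ is therefore $\varepsilon S_T(u,u)$.

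The second is the cost of searching. A query scans the sampled paths through $u$, so $n$ queries cost $\Omega(nT)$. A low-dimensional embedding would not by itself help. Under SETH, $(1+\varepsilon)$-approximate closest-pair search among general vectors needs nearly quadratic time as $\varepsilon\to0$ [2].

We show that the Markov property overcomes both difficulties.

* **Structure (Theorem 1).** In one common ordering of the states, every row of hitting probabilities is close to a step function with polylogarithmically many steps. No assumption on reversibility, mixing, degrees or weights is needed.
* **Search (Theorem 2).** On a network with $m$ edges and polynomially bounded weights, the top-$k$ lists of all vertices can be computed in time $(m+nk)(\varepsilon^{-1}\log nT)^{O(1)}$.

The method, called Stair, groups vertices by their probability of lying on a random path. It then links each vertex to a later vertex of its group on such a path. After normalization, a row of hitting probabilities is a bounded supermartingale along the reversed path, so it changes noticeably across only a few links. An extension, Stair++, handles joint visits and fixed path lengths.

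**Organization.** Section 2 states the problem. Section 3 presents the methods and their analysis. Section 4 gives lower bounds, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

**Definition 1 (Weighted network).** A network has a set $V$ of $n\ge2$ vertices and $m$ edges with positive weights $c_{uv}$. Loops are allowed, and every vertex has an outgoing edge. The transition matrix is $P(u,v)=c_{uv}/\sum_z c_{uz}$. The network is undirected if $c_{uv}=c_{vu}$, in which case we scale the weights to lie in $[1,c_{\max}]$.

**Definition 2 (Path similarity [1]).** Let $X_0,X_1,\dots$ be the walk started from the uniform distribution $\mu$. For real $T\ge0$,
$$S_T(u,v)=\Pr\big[u,v\in\{X_t:t\le T\}\big].$$
This is nondecreasing in $T$, and $S_T(u,u)\ge1/n$.

**Problem 1 (Top-$k$ search).** Given a network, an integer $T\ge1$ and $\varepsilon\in(0,1/2]$, build an index that defines estimates with
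$$|\hat S(u,v)-S_T(u,v)|\le\varepsilon S_T(u,u)\qquad(u\ne v).\tag{1}$$
On a query $(u,k)$, the index must list the $k$ vertices $v\neq u$ with the largest estimates.

Every listed vertex is then as similar to $u$ as every unlisted one, up to $2\varepsilon S_T(u,u)$.

Let $\Lambda=nT/\varepsilon$, multiplied by $c_{\max}$ in the undirected case. We write **poly** for $(\varepsilon^{-1}\log\Lambda)^{O(1)}$. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse power of $\Lambda$. Time counts arithmetic operations.

## 3 Stair: Fast Top-k Search Using Step Functions

One baseline scans paths for every query, and another estimates every pair. They cost $\Omega(nT)$ and $\Omega(n^2)$. To beat both, we describe each dense row by a few intervals of arrays that all rows share.

### 3.1 Random Path Trees

**Killed Chains.** A *killed chain* $(A,\alpha)$ on $n$ states consists of a substochastic matrix $A$ of spectral radius less than one and a positive vector $\alpha$ of total mass at most one. Its random path $\gamma$ starts at $x$ with probability $\alpha(x)$ and is empty with the remaining probability. It moves according to $A$ until it jumps to a cemetery $\partial$. Put
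$$G=(I-A)^{-1},\qquad g=G^{\top}\alpha,\qquad K(x,y)=\frac{G(x,y)}{g(y)},\qquad r_y=K(y,y).$$
We call $K$ the *kernel*. Let $h(x,y)$ be the probability that the walk from $x$ visits $y$, with $h(y,y)=1$. Since $G(x,y)=h(x,y)G(y,y)$,
$$K(x,y)=h(x,y)\,r_y,\qquad \Pr[y\in\gamma]=1/r_y.\tag{2}$$

Comparing path probabilities shows that $\gamma$ read backwards is also a Markov path. Its transitions are $A^*(x,y)=g(y)A(y,x)/g(x)$, its initial law is $\omega(x)=g(x)(1-\sum_yA(x,y))$, and its kernel is $K^\top$. Hence
$$K(x,y)\le\min(r_x,r_y).\tag{3}$$

**The Tree.** Let $U$ be a set of states, and let $\ell$ be an integer with $2^\ell\ge2n$. Put $U_0=U$, and form $U_{i+1}$ by keeping each element of $U_i$ independently with probability $1/2$. Condition on $U_\ell=\emptyset$, which has probability at least $1/2$. We call these sets the *levels*.

For $v\in U_i\setminus U_{i+1}$, let $p_v$ be the law of the first state of $U_{i+1}\cup\{\partial\}$ on the walk from $v$. Draw a parent $\mathrm{par}(v)$ from $p_v$. This gives a tree rooted at $\partial$, of depth at most $\ell$. Its law depends on $A$ but not on $\alpha$.

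All functions on states are extended by $f(\partial)=0$. Write $\Delta f(v)=f(v)-f(\mathrm{par}(v))$. Then $f(v)$ is the sum of $\Delta f$ along the path from $v$ to the root. Subtrees are intervals in depth-first preorder, which gives the following.

**Observation 1.** Suppose $y$ has $N$ nonzero entries and $\|y-\Delta f\|_\infty\le\tau$. Summing $y$ along root paths gives a function within $\ell\tau$ of $f$ on $U$, with at most $2N+1$ steps in preorder.

### 3.2 Theoretical Analysis

**Preliminaries.** A function $f\ge0$ is *excessive* if $Af\le f$ or $A^*f\le f$. It is then a supermartingale along $\gamma$ or along the reversal of $\gamma$, respectively. Constants are excessive in both senses, so $\min(1,f)$ is excessive whenever $f$ is.

An excessive function $\psi$ is a *unit potential* if $\Pr[\max_\gamma\psi\ge t]\le1/t$ for all $t>0$. Each column of $K$ is excessive and has initial expectation $\sum_x\alpha(x)K(x,y)=1$. By the maximal inequality it is a unit potential. By reversal, so is each row.

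We need an oscillation inequality of a standard type (compare [18]). Here $\operatorname{osc}$ denotes supremum minus infimum.

**Lemma 1.** *Let $Z_t\in[0,1]$ be a supermartingale, and let $0=t_0\le t_1\le\cdots$ be stopping times, possibly infinite. Then*
$$\mathbb E\sum_j\big(\operatorname{osc}_{[t_j,t_{j+1}]}Z\big)^2\le68\,\mathbb EZ_0.$$

*Proof.* Write $Z_t=Z_0+M_t-D_t$, where $M$ is a martingale and $D$ has increments $b_t=Z_t-\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge0$. We have $\mathbb E[\sum_{s\ge t}b_s\mid\mathcal F_t]\le Z_t\le1$. Therefore
$$\mathbb ED_\infty^2\le2\,\mathbb E\sum_tb_t\sum_{s\ge t}b_s\le2\,\mathbb EZ_0.$$
Also $\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le\mathbb E[Z_{t+1}^2\mid\mathcal F_t]-Z_t^2+2b_t$. Summing gives
$$\mathbb EM_t^2\le\mathbb EZ_t+2\,\mathbb E(Z_0-Z_t)\le2\,\mathbb EZ_0.$$
The $j$-th squared oscillation is at most
$$8\sup_{t_j\le t\le t_{j+1}}(M_t-M_{t_j})^2+2(D_{t_{j+1}}-D_{t_j})^2.$$
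By Doob's $L^2$ inequality and orthogonality of martingale increments, the expected sum is at most $32\,\mathbb EM_\infty^2+2\,\mathbb ED_\infty^2$. ∎

**Variation on the Tree.** The next lemma transfers this bound from a single path to the whole tree.

**Lemma 2.** *Let $B\subseteq U$ and $\rho\ge1$, with $r_v\le\rho$ on $B$ and $2^\ell\ge2n\rho$. For every choice of levels and every excessive $f$ with values in $[0,1]$,*
$$\sum_{v\in B}\sum_wp_v(w)(f(v)-f(w))^2\le276\,\ell^2\rho\;\mathbb E\big[\max_\gamma f;\ \gamma\cap B\ne\emptyset\big]+\Xi.$$
*Here $\Xi\ge0$ does not depend on $f$, and its mean over the levels is at most one. In particular, the left side is at most*

*(a) $276\,\ell^2\kappa+\Xi$, if $\Pr[\gamma\cap B\neq\emptyset]\le\kappa/\rho$;*

*(b) $276\,\ell^3+\Xi$, if $f=\min(1,\psi/\rho)$ for a unit potential $\psi$.*

*Proof.* For $v\in U_i\setminus U_{i+1}$ on $\gamma$, let $v^+$ be the first state of $U_{i+1}\cup\{\partial\}$ after the first visit to $v$. Given $v\in\gamma$, it has law $p_v$. By (2), the left side is at most
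$$\rho\;\mathbb E\sum_{v\in B\cap\gamma}(f(v)-f(v^+))^2.\tag{4}$$

List $U_i\cap\gamma$ in order of first visit. Call $\gamma$ *bad* if, for some $i$, this list has $4\ell$ consecutive entries outside $U_{i+1}$. Bad paths contribute at most $\Xi:=\rho n\Pr[\gamma\text{ is bad}]$ to (4). A fixed path is bad with probability at most $2\ell n2^{-4\ell}$ over the levels, so $\mathbb E\,\Xi\le1$.

Now fix $i$ and a path that meets $B$. Let $a$ and $b$ be its first and last times in $B$. Cut $[a,b]$ into closed segments at the visits to $U_{i+1}$. Suppose the first visit to $v\in B\cap U_i\setminus U_{i+1}$ lies in a given segment. There are two cases.

* If $v^+$ is reached at the right end of the segment, then $|f(v)-f(v^+)|$ is at most the oscillation of $f$ on it.
* Otherwise the segment is the last one, and $(f(v)-f(v^+))^2\le\max_\gamma f$.

If $\gamma$ is not bad, each segment contains at most $4\ell$ such first visits. Level $i$ then contributes at most $4\ell(\sum\operatorname{osc}^2+\max_\gamma f)$ to the sum in (4).

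If $Af\le f$, apply Lemma 1 from the stopping time $a$, cutting at the visits to $U_{i+1}$. If $A^*f\le f$, apply it to the reversed path from $b$, which is that path's first time in $B$. In both cases our segments lie in distinct intervals of Lemma 1, so
$$\mathbb E\sum\operatorname{osc}^2\le68\,\mathbb E[\max_\gamma f;\ \gamma\cap B\ne\emptyset].$$
Summing over the $\ell$ levels proves the inequality.

Part (a) is immediate. For (b), use $\rho\,\mathbb E\max_\gamma f\le\int_0^\rho\min(1,1/t)\,dt\le\ell$. ∎

**Step Guarantee.**

**Theorem 1.** *For every Markov chain on $n\ge2$ states and every $\varepsilon\in(0,1/2]$, there is an ordering of the states in which each function $v\mapsto h(u,v)$ is uniformly within $\varepsilon$ of a step function with $O(\varepsilon^{-3}\log^6n)$ steps.*

*Proof.* Multiply the transition matrix by a number less than one, so close to one that no hitting probability changes by more than $\varepsilon/4$. Take $\alpha$ uniform, so that $1\le r_v\le n$. Split the states into $O(\varepsilon^{-1}\log n)$ classes of the form $U=\{v:e^{-\varepsilon/4}\rho<r_v\le\rho\}$. We order each class separately and concatenate the orders.

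Take $\ell=\lceil\log_2(2n\rho)\rceil$, fix levels with $\Xi\le1$, and draw the parents independently. Let $f_u=\min(1,K(u,\cdot)/\rho)$. By (2), $f_u$ is within $\varepsilon/4$ of $h(u,\cdot)$ on $U$.

The quantity $\|\Delta f_u\|_2^2$ is a sum of independent terms in $[0,1]$. Its mean is $O(\ell^3)$ by Lemma 2(b). By Chernoff's bound and a union bound, some tree has $\|\Delta f_u\|_2^2=O(\ell^3)$ for all $u$. Only $O(\varepsilon^{-2}\ell^5)$ entries of $\Delta f_u$ then exceed $\varepsilon/(2\ell)$ in absolute value. Keep these entries and apply Observation 1. ∎

### 3.3 Building the Index

In this subsection we assume that $n$, $1/\min\alpha$, the expected lifetimes $\|G\|_\infty$ and the inverse accuracy parameters are all $\Lambda^{O(1)}$. Let $m\ge n$ bound the number of nonzero entries of $A$. We use the following published result.

**Fact 1 ([3, 4]; see also [5]).** *Under these assumptions, $Gb$ and $G^\top b$ can be computed w.h.p. in time $m\log^{O(1)}\Lambda$, with error $\|b\|$ times any prescribed inverse power of $\Lambda$.*

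This also applies to principal submatrices of $A$. It gives $g$, and hence products with $K$ and $K^\top$, to the same kind of accuracy. We analyze the algorithm as if all solves succeed.

**Choosing Parents.** Simulating the walks would be too slow, so we use precision sampling [7]. Label the states and $\partial$ with $q=\lceil\log_2(n+1)\rceil$ bits.

**Lemma 3.** *Given the levels, parents can be drawn so that $\Pr[\mathrm{par}(v)=w]\le8p_v(w)$ for all $v,w$. The time is $m\log^{O(1)}\Lambda$ w.h.p.*

*Proof.* Fix a level $i$ and put $\Theta=32q(1+\ln(4n+4))$. A trial draws $z_w=1/\xi_w$ for $w\in U_{i+1}\cup\{\partial\}$, with the $\xi_w$ independent and uniform on $(0,1)$. For each bit position and each bit value, it computes $\sum p_v(w)z_w$ over the labels having that value, with error at most one. One solve on the complement of $U_{i+1}$ gives such a sum for all $v$.

The trial *accepts* for $v$ if, at every position, one computed sum is at least $\Theta$ and the other is at most $\Theta/(4q)$. The larger sums spell a label $w$. Every other label contributes to one of the smaller sums, so
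$$p_v(w)z_w\ge\Theta-1-\Theta/4-q\ge\Theta/2.$$
A trial therefore outputs $w$ with probability at most $2p_v(w)/\Theta$.

Conversely, the trial accepts if some $w$ satisfies
$$p_v(w)z_w\ge2\Theta\qquad\text{and}\qquad\sum_{w'\ne w}p_v(w')z_{w'}\le\Theta/(8q).$$
These two events are independent, and the first has probability $p_v(w)/(2\Theta)$. The second has probability at least $1/2$. Indeed, all $z_{w'}\le4n+4$ with probability at least $3/4$, and Markov's inequality applies to the truncated variables, whose mean is $1+\ln(4n+4)$.

The joint events are disjoint for different $w$, so a trial accepts with probability at least $1/(4\Theta)$. Give each $v$ its first accepted label. W.h.p. $O(\Theta\log\Lambda)$ trials suffice. ∎

These parents are dependent. From now on we use Lemma 2 only in expectation, where the change costs a factor of eight.

**Finding the Jumps.** The next lemma is CountSketch [8] with bit tests [9].

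**Lemma 4.** *For $0<\tau\le\Gamma$ there is a random $\{0,\pm1\}$ matrix $\Sigma$ with $(\Gamma\tau^{-1}\log\Lambda)^{O(1)}$ rows with the following property. Given $\Sigma y$ to entrywise error $\tau/100$, a decoder running in $(\Gamma\tau^{-1}\log\Lambda)^{O(1)}$ time either rejects or outputs a sparse vector $\hat y$. For fixed $y$, w.h.p. it rejects only if $\|y\|_2>\Gamma$, and any output satisfies $\|\hat y-y\|_\infty\le\tau$.*

*Proof.* Use $O(\log\Lambda)$ random sign rows to estimate $\|y\|_2$ within a factor of two, and reject if the estimate exceeds $3\Gamma$. Otherwise $\|y\|_2\le7\Gamma$.

Hash the coordinates into $O(q\Gamma^2/\tau^2)$ buckets with random signs. For each bucket, record its signed sum and its $2q$ sums restricted to one value of one bit. Fix $v$. By Chebyshev's inequality, with probability at least $3/4$ the other coordinates contribute at most $\tau/4$ to every counter of $v$'s bucket. The bucket sum then estimates $y_v$ within $\tau/3$. If also $|y_v|>\tau$, comparing the restricted counters reveals the label of $v$.

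Repeat $O(\log\Lambda)$ times, and assign each revealed label its median estimate. ∎

**Lemma 5.** *Let $0<\delta\le1/2$. In time $m(\delta^{-1}\log\Lambda)^{O(1)}$ one can w.h.p. compute every $r_v$ within a factor $1\pm\delta$, and represent every row and column $\psi$ of $K$ by $(\delta^{-1}\log\Lambda)^{O(1)}$ intervals of shared arrays, with error at most $\delta r_v$ at each $v$. In particular, any entry $K(x,y)$ can be looked up with error $\delta\min(r_x,r_y)$.*

*Proof.* We obtain $r_v$ as in [6, 3]. Let $z=K(\cdot,v)$. Since $K^{-1}=\operatorname{diag}(g)(I-A)$,
$$r_v=z^\top K^{-1}z=\tfrac12\sum_{x,y}g(x)A(x,y)(z_x-z_y)^2+\tfrac12\sum_x(\alpha(x)+\omega(x))z_x^2.$$
This is the squared norm of a fixed sparse linear image of $z$. A Johnson–Lindenstrauss projection estimates it for all $v$ with $O(\delta^{-2}\log\Lambda)$ solves.

Use such estimates to form classes with $e^{-\delta}\rho\le r_v\le\rho$. For each class, draw $O(\log\Lambda)$ independent trees by Lemma 3. By (3) and Lemma 2(b), the vector $y=\Delta\psi/\rho$ has $\mathbb E\|y\|_2^2=O(\ell^3)$. By Markov's inequality, w.h.p. every $\psi$ has a tree on which $\|y\|_2\le\Gamma=O(\ell^{3/2})$.

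Apply Lemma 4 with $\tau=\delta/(2\ell)$, and then Observation 1 on a tree that is not rejected. Each counter is a fixed linear functional of $\psi$. One product with $K$ or $K^\top$ therefore computes it for all rows or all columns. ∎

By (2), this already supports top-$k$ search by hitting probability.

### 3.4 Stair++

Path similarity involves two visits and a fixed length. We encode the length by a clock with $L$ phases, so that each vertex has $L$ copies. Intersecting $L$ unrelated step representations could produce exponentially many pieces. We show instead that one tree serves all the copies wherever the similarity is not negligible.

**The Layered Chain.** Let $L=\lceil C\varepsilon^{-2}\log\Lambda\rceil$ for a large constant $C$, and assume for now that $T>L$. Choose $\lambda$ with $L(1-\lambda)/\lambda=(1-\varepsilon/2)T$.

The layered chain has states $(v,j)$ for $0\le j<L$. With probability $1-\lambda$ it takes a step of $P$ within its layer. With probability $\lambda$ it moves to $(v,j+1)$, or dies if $j=L-1$. It starts at a uniform vertex, in layer $0$ with probability $1-\varepsilon$ and in a uniform layer otherwise.

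Let $\bar v$ be the set of copies of $v$, and let $\tilde S(u,v)$ be the probability of meeting both $\bar u$ and $\bar v$. The number of $P$-steps is independent of the walk. From layer $0$, it is a sum of $L$ independent geometric variables of mean at least $1/2$. By Bernstein's inequality, this sum lies in $[(1-\varepsilon)T,T]$ except with probability $\varepsilon/n$. A later starting layer only shortens the path. Thus
$$(1-2\varepsilon)S_{(1-\varepsilon)T}(u,v)\le\tilde S(u,v)\le S_T(u,v)+\varepsilon/n.\tag{5}$$

Write $\mathbf K$ for the layered kernel and $r_{v,j}\in[1,nL/\varepsilon]$ for its diagonal. Put $A=(1-\lambda)P$, $G=(I-A)^{-1}$ and $\Pi=\lambda G$. The stochastic matrix $\Pi$ gives the law of the last vertex visited in a layer.

The part of the path in layer $j$ is a killed chain $(A,\alpha_j)$, with occupation vector $g_j$ and kernel $K_j$. Here $\alpha_j$ is a combination of $\mu,\mu\Pi,\dots,\mu\Pi^j$ with coefficients in $[\varepsilon/L,1]$. For $j\le j'$ it follows that
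$$r_{v,j'}\le\frac L\varepsilon\, r_{v,j},\qquad \mathbf K((v,j),(v,j'))=d_{j'-j}(v)\,r_{v,j'},\tag{6}$$
where $d_j(v)=(\Pi^jG)(v,v)/G(v,v)\in[0,1]$. Entries from a later layer to an earlier one vanish.

The *profile* of $v$ is the list of all $\ln r_{v,j}$ and $d_j(v)$. For a query $u$, let $\Psi_j(u)$ consist of the $2L$ functions
$$v\mapsto\mathbf K(x,(v,j))\quad\text{and}\quad v\mapsto\mathbf K((v,j),x),\qquad x\in\bar u.$$
They are restrictions of layered unit potentials, and hence unit potentials for $(A,\alpha_j)$. By (3), they are at most $r_{v,j}$ at $v$.

**Evaluating a Joint Visit.**

**Lemma 6.** *There is an absolute constant $c\ge1$ with the following property. Let $X,Y$ be disjoint nonempty sets of at most $L$ states of a killed chain. Put $s=\Pr[\gamma\cap X\ne\emptyset]$ and $\sigma=(\varepsilon/L)^c$. Suppose the kernel entries are given with error at most*

* *$\sigma\min(r_x,r_y)$, for $x,y$ both in $X$ or both in $Y$;*
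* *$\sigma r_y$, for $K(x,y)$ and $K(y,x)$ with $x\in X$, $y\in Y$.*

*From these numbers alone, the probability of meeting both sets can be computed within $O(\varepsilon s)$ in time $L^{O(1)}$.*

*Proof.* Remove from both sets every state whose estimated $r$ exceeds $L/\varepsilon$ times the smallest estimate in $X$. By (2), this changes the probability by $O(\varepsilon s)$. All remaining errors are $O(\sigma L/\varepsilon)\min(r_x,r_y)$.

To obtain a stable formula, we replace visits by marks. Put $\zeta=\varepsilon/L^2$, and mark each visit to $z$ independently with probability $1/(1+\zeta G(z,z))$.

Fix a set $Z$ and a starting state $x$. Let $\pi_z$ be the probability that the first mark in $Z$ falls at $z$. The expected number of visits to $z$ before any mark in $Z$ is $\pi_z\zeta G(z,z)$. Splitting the visits at the first mark gives
$$G(x,z)=\sum_{z'\in Z}\pi_{z'}G(z',z)+\pi_z\zeta G(z,z).$$
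With $R=\operatorname{diag}(r_z)$, this says
$$\pi^\top=K(x,Z)\,(K_{ZZ}+\zeta R)^{-1}.\tag{7}$$
In particular, $K_{ZZ}(K_{ZZ}+\zeta R)^{-1}=I-\zeta(K_{ZZ}R^{-1}+\zeta I)^{-1}$ is substochastic. Hence
$$\|(K_{ZZ}R^{-1}+\zeta I)^{-1}\|_\infty\le2/\zeta.\tag{8}$$
By reversal, (8) also holds with $K_{ZZ}^\top$ in place of $K_{ZZ}$.

By (7) with $Z=\{z\}$, a walk from $z$ never marks $z$ with probability at most $\zeta$. So $x\in X$ is visited but unmarked with probability at most $\zeta s$. If $x\in X$ and $y\in Y$ are both visited, then $y$ occurs after $x$ in the forward path or in the reversed path. By the strong Markov property in each direction, both are visited with $y$ unmarked with probability at most $2\zeta s$. Replacing visits by marks thus costs $O(L^2\zeta s)=O(\varepsilon s)$.

Let $a=(K_{ZZ}^\top R^{-1}+\zeta I)^{-1}\mathbf 1$ for $Z=X\cup Y$. Define $b$ separately on $Z=X$ and on $Z=Y$ by $(K_{ZZ}R^{-1}+\zeta I)^{-1}\mathbf 1$. Averaging (7) over $\alpha$ shows that the first mark in $X\cup Y$ falls at $z$ with probability $a_z/r_z$. Applying (7) again, both sets are marked with probability
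$$\sum_{x\in X,\,y\in Y}\frac1{r_x}\left(a_x\frac{K(x,y)}{r_y}\,b_y+a_y\frac{K(y,x)}{r_y}\,b_x\right).$$

Here $1/r_x\le s$. All normalized kernel entries lie in $[0,1]$ and are known within $O(\sigma L/\varepsilon)$, and all inverses obey (8). Substituting the estimates therefore changes the sum by at most $(L/\varepsilon)^{O(1)}\sigma s$. Choose $c$ large enough. ∎

**Algorithm 1 (Stair++).** Put $\delta=(\varepsilon/L)^{c+2}$, $\ell=\lceil\log_2(32n^2L/\varepsilon)\rceil$ and $\tau=\delta/(4\ell)$.

1. Apply Lemma 5 to the layered chain with accuracy $\tau/1000$. This estimates every profile within $\tau/100$.
2. For each layer $i$, split $V$ into poly many classes $U$ with $e^{-\tau/10}\rho\le r_{v,i}\le\rho$. For each class, draw $O(\log\Lambda)$ trees for $A$ by Lemma 3. Call a tree edge *rough* if it ends at $\partial$, or if the estimated profiles of its ends differ by more than $\tau$ in some coordinate.
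3. For each query $u$, class and tree, do the following. Use Lemma 4 with threshold $\tau$ and a sufficiently large $\Gamma=\text{poly}$.
   * (a) For $\psi\in\Psi_i(u)$, decode $\Delta\psi/\rho$ to get a step function $\hat\psi$ within $\delta\rho/4$ of $\psi$. Let $\hat B\subseteq U$ be the set where some $\hat\psi\ge3\delta\rho/4$.
   * (b) For every layer $j$, every $\psi\in\Psi_j(u)$ and every power of two $\rho'\in[1,16nL/\varepsilon]$, decode $\Delta\psi/\rho'$ restricted to the edges whose two ends lie in $U$ and have estimated $r_{\cdot,j}\le\rho'/2$. Call the edges in the output supports *heavy*.
   * (c) Split the preorder intervals of $\hat B$ at both ends of every subtree below a rough or heavy edge. The resulting intervals are the *pieces*.
4. For each query $u$ and class, keep one tree on which nothing was rejected and the number of pieces is within a poly budget. In each piece other than $\{u\}$, choose $v_0\ne u$. Store the output of Lemma 6 for $\bar u,\bar v_0$, clipped below at zero.

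Define $\hat S(u,v)$ as the largest value stored for $u$ on a piece containing $v$, or zero if there is none.

A tree can have very many rough edges. The next lemma shows that few of them matter to any one query.

**Lemma 7.** *W.h.p., Step 4 finds a tree for every query and every class.*

*Proof.* Fix $u$ and a class $U$ of layer $i$. We show that the squared norms of the sketched vectors and the number of rough edges that matter have poly expectation. With large enough budgets, Markov's inequality then makes each tree acceptable with probability at least $1/2$.

*Norms.* For Step 3(a), use Lemma 2(b) for $(A,\alpha_i)$. For Step 3(b), use it for $(A,\alpha_j)$ and the set $\{v\in U:r_{v,j}\le\rho'\}$. This is allowed because the law of the tree does not depend on the starting distribution. On the edges used, $\psi\le\rho'$, so the truncation has no effect.

*Pieces.* Let $B\subseteq U$ be the set where some $\psi\in\Psi_i(u)$ is at least $\delta\rho/2$. It does not depend on the tree, and it contains $\hat B$. Let $\gamma$ be the path of $(A,\alpha_i)$. Since these functions are unit potentials,
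$$\Pr[\gamma\cap B\ne\emptyset]\le\kappa/\rho,\qquad\kappa=4L/\delta.$$

The set $\hat B$ has poly many intervals, and there are poly many heavy edges. A subtree that splits an interval is rooted either inside it or at one of the at most $\ell$ ancestors of its first vertex. It remains to count the vertices $v\in B$ whose edge to $w=\mathrm{par}(v)$ is rough. There are three cases.

*Case 1: $w=\partial$.* Apply Lemma 2(a) to $f\equiv1$.

*Case 2: the estimates of $\ln r_{\cdot,j}$ differ.* The function $\varphi(v)=r_{v,i}/r_{v,j}=g_j(v)/g_i(v)$ equals $K_i^\top\alpha_j$, so it is excessive. Its logarithm changes by at least $\tau/2$ across the edge. Hence $\min(1,\varphi/t)$ changes by at least $\tau/8$ for one of $O(\ell)$ powers of two $t$. Apply Lemma 2(a) to these functions.

*Case 3: the estimates of $d_j$ differ, with $j\ge1$.* For $z\in V$, put $f_z=\min(1,K_i(z,\cdot)/\rho)$. On $U$,
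$$e(v):=\sum_z\Pi^j(v,z)f_z(v)=d_j(v)\,r_{v,i}/\rho,$$
so $|e(v)-e(w)|\ge\tau/2$. Define a measure of mass at most $\kappa$ by
$$\nu(z)=\rho\,\mathbb E\big[\Pi^{j-1}(\text{last vertex of }\gamma,\ z);\ \gamma\cap B\ne\emptyset\big].$$
Restricting this expectation to paths through $v$ shows that $\Pi^j(v,z)\le\nu(z)$ for all $v\in B$.

For $\nu(z)>0$, let $f'_z=\min(1,\Pi^j(\cdot,z)/\nu(z))$. It is excessive because $\Pi^j=G\cdot\lambda\Pi^{j-1}$. Since $\Pi^j$ is stochastic and $0\le f_z\le1$,
$$\begin{aligned}|e(v)-e(w)|&\le\sum_z\Pi^j(v,z)|\Delta f_z(v)|+\sum_z\big(\Pi^j(v,z)-\Pi^j(w,z)\big)_+\\&\le\sum_z\nu(z)\big(|\Delta f_z(v)|+|\Delta f'_z(v)|\big).\end{aligned}$$
By Cauchy–Schwarz and Lemma 2(a), the squares of the right side have expected sum $O(\kappa^3\ell^2)$ over $v\in B$. For each $j$, this case therefore gives $O(\kappa^3\ell^2/\tau^2)$ rough edges in expectation. ∎

**Exact Lengths on Undirected Networks.** Reversibility makes $S_T$ vary slowly with $T$.

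**Lemma 8.** *Let the network be undirected, and put $d=\lceil\log_2(32n^2c_{\max}/\varepsilon)\rceil$. If $T\ge16d^2$ and $0<\eta\le1/4$, then*
$$S_T(u,v)-S_{(1-\eta)T}(u,v)\le\big(\varepsilon/4+16d^2(\eta+3/T)\big)S_T(u,u).$$

*Proof.* Put $s=S_T(u,u)$. The probability of avoiding a set through time $t$ is $\mu^\top\tilde P^t\mathbf 1$, for a principal submatrix $\tilde P$ and the corresponding restriction of $\mu$. Conjugating by the square roots of the degrees makes $\tilde P$ symmetric. The probability is therefore $\sum_ia_i\theta_i^t$, with $\theta_i\in[-1,1]$ and $\sum_i|a_i|\le\sqrt{nc_{\max}}$.

By inclusion–exclusion, $S_t(u,v)$ agrees at positive even $t$ with an entire function bounded by $4nc_{\max}$ on $\operatorname{Re}t\ge0$. Let $Q$ be its Taylor polynomial of degree $d$ at $3T/4$. By Cauchy's estimate, the error on $J=[T/2,T+1]$ is at most $4nc_{\max}2^{-d}\le\varepsilon s/8$.

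Thus $|Q|\le2s$ at the even integers of $[T/2,T]$, and every point of $J$ is within distance two of such an integer. Markov's polynomial inequality gives $\|Q'\|_J\le4d^2\|Q\|_J/T$. It follows that $\|Q\|_J\le2s+\|Q\|_J/2$, and hence $\|Q'\|_J\le16d^2s/T$.

Round $T$ up and $(1-\eta)T$ down to even integers, and use monotonicity of $S_t$. ∎

**Search Guarantee.**

**Theorem 2.** *For every weighted network, every $T\ge1$ and every $\varepsilon\in(0,1/2]$, an index can be built in time $m\cdot\mathrm{poly}$ that answers top-$k$ queries in time $k\cdot\mathrm{poly}$. W.h.p. its estimates satisfy, for all $u\ne v$,*
$$S_{(1-\varepsilon)T}(u,v)-\varepsilon S_T(u,u)\le\hat S(u,v)\le S_T(u,v)+\varepsilon S_T(u,u).$$
*On undirected networks the index satisfies (1), and so solves Problem 1.*

*Proof.* We prove accuracy here and bound the time in Section 3.5.

*Short paths.* Suppose $T\le L$. Compute $\mu_t=\mu P^t$ for $t\le T$, with sampling tables for forward and backward steps. For each $u$, choose $t$ with probability proportional to $\mu_t(u)$, and sample a path conditioned on $X_t=u$. Accept it with probability one over its number of visits to $u$.

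The path is accepted and contains $v$ with probability $S_T(u,v)/\sum_t\mu_t(u)$. Since $\sum_t\mu_t(u)\le(T+1)S_T(u,u)$, Hoeffding's inequality shows that $O(T^2\varepsilon^{-2}\log\Lambda)$ trials give (1). Only poly many vertices get a nonzero estimate, and we store them as singleton pieces.

*Long paths.* Suppose $T>L$, and run Algorithm 1. Let $v\neq u$ lie in a piece with representative $v_0$. The tree path from $v$ to $v_0$ has at most $2\ell$ edges, none of them rough or heavy. All profiles along it are therefore within $\delta$ of the profile of $v_0$.

For each $j$, take the power of two $\rho'\in[4r_{v_0,j},8r_{v_0,j})$. Step 3(b) for this $\rho'$ includes every edge of the path. Hence, for all $\psi\in\Psi_j(u)$,
$$|\psi(v)-\psi(v_0)|\le2\ell\tau\rho'\le4\delta\, r_{v_0,j}.$$
Together with (6), this shows that the estimates used for $(\bar u,\bar v_0)$ also meet the hypotheses of Lemma 6 for $(\bar u,\bar v)$. The stored value is thus within $O(\varepsilon)\tilde S(u,u)$ of $\tilde S(u,v)$.

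If $v$ lies in no piece, then $\mathbf K(x,y)$ and $\mathbf K(y,x)$ are at most $2\delta r_y$ for all $x\in\bar u$ and $y\in\bar v$. By (2) and a union bound,
$$\tilde S(u,v)\le\sum_{x,y}\frac{\mathbf K(x,y)+\mathbf K(y,x)}{r_xr_y}\le4L^2\delta\,\tilde S(u,u)\le\varepsilon\tilde S(u,u).$$
Now use (5), which also gives $\tilde S(u,u)\le2S_T(u,u)$, and rescale $\varepsilon$ by a constant.

*Undirected networks.* Run the construction with $\varepsilon'=\varepsilon/(200d^2)$, where $d$ is as in Lemma 8. The short-path case already gives (1). In the long-path case $T\ge1/\varepsilon'$, and Lemma 8 with $\eta=\varepsilon'$ gives (1). ∎

Sorting does not increase uniform error. A top-$D$ query therefore also returns the Panther++ feature vector of [1], the $D$ largest similarities of $u$, with the same accuracy in every coordinate.

### 3.5 Complexity Analysis

The cost has three parts.

* **Shared work.** There are poly many classes, trees and sketch rows. Each sketch row needs one solve in the layered chain, which has $O(mL)$ edges, and that solve serves all queries. The total is $m\cdot\mathrm{poly}$.
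* **Work per vertex.** Decoding and Lemma 6 take poly time. We store the ends of the subtrees below rough edges in sorted order. Pieces can then be listed by binary search, and a tree is abandoned once it exceeds the budget.
* **Queries.** Scan the pieces of $u$ in decreasing order of value, skipping $u$ and repeated vertices, and pad with vertices of estimate zero if needed. A vertex lies in at most one piece per layer, so this takes $k\cdot\mathrm{poly}$ time.

The short-path case takes $O(mT)+n\cdot\mathrm{poly}$ time with $T\le L$. This completes the proof of Theorem 2.

**Table 1.** Time to produce the top-$k$ lists of all vertices.

| Method | Time |
|---|---|
| Panther [1], with a sampled path through each query | $\Omega(nT)$ |
| Estimating every pair | $\Omega(n^2)$ |
| Stair++ | $(m+nk)(\varepsilon^{-1}\log\Lambda)^{O(1)}$ |

## 4 Lower Bounds

**Number of Steps.** The dependence on $n$ in Theorem 1 cannot be removed.

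**Proposition 1.** *For $\varepsilon<1/2$, some chains need $\Omega(\log n)$ steps in every ordering.*

*Proof.* Take a complete 4-ary tree of depth $D$, in which the walk always moves toward the absorbing root. The row of a leaf is the indicator of its root path. Fix an ordering and choose a uniform leaf.

Given that $x$ is on the path, any particular proper descendant of $x$ is on it with probability at most $1/4$. Each $x$ has at most two neighbors in the ordering. In expectation, the path therefore contains at most $(D+1)/2$ adjacent pairs. So some root path splits into at least $(D+1)/2$ separate runs, and each run needs its own step. ∎

**Relative Error.** We use the following consequence of [10]. Under SETH, given two sets of $N$ vectors in $\{0,1\}^d$ with $d=N^{o(1)}$, approximating the largest inner product between the sets within a factor of two requires time $N^{2-o(1)}$.

**Proposition 2.** *Assume SETH. Suppose that, for every query, each listed vertex must have at least half the similarity of each unlisted one. Computing all top-$k$ lists then requires time $m^{2-o(1)}$, even on undirected networks with $T=2$ and $k=m^{o(1)}$.*

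*Proof.* Create a vertex for each vector and each coordinate. Join every vector to the coordinates in its support, with weight $1$ for the first set and $3d$ for the second. Add loops so that all weighted degrees equal a common value $D$. Then $m=N^{1+o(1)}$. For distinct $a,a'$ in the first set and $b$ in the second,
$$S_2(a,b)=\frac{6d\langle a,b\rangle}{nD^2},\qquad S_2(a,a')\le\frac{2d}{nD^2}.$$

Take $k=d+1$, and let $b^*$ be a best partner of $a$, with positive inner product. The list of $a$ contains a vertex that is not a coordinate. If $b^*$ is unlisted, that vertex must belong to the second set and have at least half the best inner product. Checking all listed pairs therefore gives a factor-two approximation. ∎

## 5 Related Work

Path similarity and its sampling analysis are due to Zhang et al. [1]. Sarkar and Moore [11] search for neighbors under truncated commute time by pruning, and Boyd et al. [12] build a metric on directed graphs from hitting probabilities. Spielman and Srivastava [6] and Cohen et al. [3, 4] sketch commute times in nearly linear time, and Li and Sachdeva [13] give sparser sketches on expanders. These sketches evaluate a given pair. Combined with general closest-pair algorithms [14], they give running times whose exponent tends to two as $\varepsilon\to0$. We know of no published nearly linear search algorithm for path similarity with long walks, or for hitting probabilities in general directed networks.

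Theorem 1 has two combinatorial precedents. In an absorbing chain, the relation $h(u,v)=1$ is described by a dominator tree [15]. Our theorem gives a comparable description of all values of $h$, up to $\varepsilon$. Chazelle and Welzl [16] order points so that every range of a set system of bounded VC dimension consists of few intervals. In general, their number of intervals is a power of $n$.

Several tools are borrowed. The random levels resemble randomized Gaussian elimination [17], and Lemma 1 is a version of known martingale oscillation inequalities [18]. Lemmas 3 and 4 adapt streaming methods [7, 8, 9]. Replacing a deadline by several geometric phases is Erlang randomization [19]. Lemma 8 uses the polynomial argument familiar from [20], and related smoothness bounds for hitting times appear in [21]. The new ingredients are the variation bound of Lemma 2, the ordering it yields, and its use in Lemma 7 to make one tree serve all phases of the clock.

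## 6 Conclusion

The hitting probabilities of any Markov chain are approximately step functions on a common ordering. This structure yields nearly linear top-$k$ search for path similarity at every path length.

The results are asymptotic. The exponents hidden in poly are large, and we report no experiments. It remains open to close the gap between $\log n$ and $\log^6n$ in Theorem 1, and to remove the slack in the path length for directed networks.
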